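# The Price of Storage Heterogeneity in Distributed Cache Systems: A Variational Formula for the Optimal Uncoded Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ caches of arbitrary sizes. Each serves at most one request from a batch of $\rho m$ independent requests, and a central server supplies the rest without coding. We show that the optimal expected server rate equals the value of an explicit convex program up to $o(m)$, uniformly over all storage profiles. This holds for every popularity distribution on a polynomial-size catalog for which the expected number of files requested more than once is $o(m)$. In this regime, evening out the storage never raises the optimal rate by more than $o(m)$.

For Zipf popularity on $\Theta(m^\gamma)$ files, with $\beta>1$ and $\gamma\ge1$, or with $\beta<1$ and $\gamma>1$, the program also captures sublinear rates. It does so up to factors $1\pm\epsilon$ in memory and load and an explicit additive error, which is polylogarithmic when $\gamma\ge2$. As an application, we find the exact polynomial growth of the rate in a system of rich and poor caches where it had been reported to be bounded.

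## I. Introduction

A cluster of caches relieves a central server only when requests can be matched to distinct caches that hold the requested files. The total memory therefore does not determine performance. A very large cache still serves only one user, and a small one may hold nothing that anyone asks for.

Reddy, Moharir and Karamchandani [1] asked how much is lost when memory is spread unevenly, building on the homogeneous analyses in [2], [3]. They gave order-wise bounds for particular families of storage profiles under Zipf popularity. These bounds suggest that heterogeneity is costly when files are comparably popular, and less so when popularity is skewed. They leave open the rate of a general profile, the leading constants, and whether a more even profile is always better.

We answer these questions when few files are requested repeatedly. One convex program, with the cache sizes and the popularities as its data, gives the optimal rate for all profiles at once.

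The main tool is that the expected number of unmatched requests is a convex function of the request intensities. Its tangent plane at a system in which the caches do not interact bounds every placement from below. Its tangent plane at a suitable random placement gives a nearly matching upper bound.

The closest work on placement is that of Leconte, Lelarge and Massoulié [4], who analyze maximum matchings for random placements. Loss-network models are studied in [5], [6], the latter with heterogeneous servers. For a prescribed random graph with one or two vertex types on each side, variational formulas give the matching number up to $o(m)$ [7], [8]. The single-type case of our objective is the one behind the cuckoo hashing thresholds [9]–[11], and [9], [12] optimize the degree distribution in that model. We need bounds that cover all placements, unboundedly many cache sizes, and rates far below $m$. A majorization principle for a different, spatial, matching model appears in [13].

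Several ideas in the proofs come from elsewhere. Concavity of the expected matroid rank under Poisson sampling goes back to Dughmi, Roughgarden and Yan [14]; see also [15]. Comparison with a non-interacting system is the idea of the interpolation method [16]. The penalization and the reversed tangent inequality in Lemma 5 are adapted from the Hamilton–Jacobi approach to mean-field models [17].

### A. Contributions

1. For polynomial-size catalogs in which $o(m)$ files are requested repeatedly on average, we determine the optimal uncoded rate of every storage profile up to $o(m)$ (Theorem 1). The lower bound allows file splitting, while the policy stores whole files.
2. For Zipf popularity with $\beta>1$, or with $\beta<1$ and a polynomially superlinear catalog, we obtain a much smaller additive error, at the cost of factors $1\pm\epsilon$ in memory and load (Theorem 2).
3. Within these regimes and errors, evener storage is better. For polynomially superlinear catalogs, raising the Zipf parameter from any value below one is also better (Corollary 1).
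4. We evaluate the program for systems of rich and poor caches (Corollary 2 and Theorem 3). Theorem 3 corrects a claim in [1].

The case $\beta<1$ with a linear catalog is not covered. Remark 2 shows that the formula can fail there.

## II. Setting

We use the model of [1], with a central server, $m\ge2$ caches, and $n$ files of one unit each.

### A. Storage Model

Cache $j$ holds $k_j$ units, where $n\ge k_1\ge\dots\ge k_m\ge1$ are integers. We call $k=(k_1,\dots,k_m)$ the storage profile and write $M=\sum_jk_j$. A cache may store any bits of any files. Its contents are chosen, possibly at random, before the requests arrive.

### B. Request Model

A batch has $N=\rho m$ independent requests. Each is for File $i$ with probability $p_i$, where $p_1\ge\dots\ge p_n$. Let $D_i$ be the number of requests for File $i$. Zipf popularity with parameter $\beta\ge 0$ means $p_i\propto i^{-\beta}$.

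### C. Service Model

Once the batch is known, each cache is assigned to at most one user. A user may be assigned several caches, although our policy never needs this. The server transmits, once, every bit that some user needs and cannot obtain from its caches.

### D. Goal

Let $R^*(k)$ be the infimum, over all such uncoded policies, of the expected number of units that the server transmits. We seek $R^*(k)$ for every $k$.

## III. Main Results and Discussion

Proofs are in Section IV. All asymptotic statements are for $m\to\infty$.

**Assumption 1.** The system is as in Section II, and $\rho\in(0,1]$ is fixed.

Define
$$\phi(w)=w+(1-w)\ln(1-w)=\sum_{r\ge2}\frac{w^r}{r(r-1)},\qquad 0\le w\le1 .$$
This function is convex, with $w^2/2\le\phi(w)\le w^2$ and $\phi(1)=1$.

Let $k\in[0,\infty)^m$, and let $a=(a_v)$ be a finite list of nonnegative weights. A *fractional placement* is a family of random sets $A_v\subseteq[m]$ such that $\sum_v\mathbb P(j\in A_v)\le k_j$ for all $j$. With $w^A=\prod_{j\in A}w_j$, put
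$$\Phi(k,a)=\min_{(A_v)}\ \max_{w\in[0,1]^m}\Big\{\sum_v a_v\,\mathbb E\,w^{A_v}-\sum_{j=1}^m\phi(w_j)\Big\}.\tag{1}$$

This is a convex program in the laws of the $A_v$. One can read $w_j$ as the probability that Cache $j$ cannot be freed by rearranging the matching. If there are $T$ distinct cache sizes, the maximum needs only $T$ variables (Lemma 1(d)).

We give File $i$ the weight
$$\lambda_i=\rho\min\{1,mp_i\}.$$
The cap reflects the fact that one transmission satisfies all requests for a file.

### A. Arbitrary popularity

**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$ there is $C=C(\epsilon,\rho)$ such that, for all $m,n,p$ and $k$,*
$$\big|R^*(k)-\Phi(k,\lambda)\big|\le\epsilon m+C\Big(\sum_i\lambda_i^2+\ln^4(mn)\Big).$$
*The upper bound is achieved by storing whole files and using a maximum matching.*

Call a sequence of systems *diffuse* if $n\le m^{O(1)}$ and $\sum_i\lambda_i^2=o(m)$. Up to constants, this sum is the expected number of files requested more than once. In a diffuse sequence,
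$$R^*(k)=\Phi(k,\lambda)+o(m)\quad\text{uniformly in }k.$$

Zipf popularity with $n=\Theta(m^\gamma)$ and $\gamma\ge1$ is diffuse unless $\beta<1$ and $\gamma=1$. Indeed, in all other cases $Np_{\lceil xm\rceil}\to0$ for every small fixed $x>0$.

### B. Zipf distribution

For $\beta>1$ the rate is $o(m)$, so a finer statement is needed.

**Theorem 2.** *Under Assumption 1, let popularity be Zipf and let $n=\Theta(m^\gamma)$. Suppose that $\beta>1$ and $\gamma\ge1$, or that $0\le\beta<1$ and $\gamma>1$. For every fixed $\epsilon\in(0,1/2)$, uniformly in $k$,*
$$\begin{aligned}R^*(k)&\ge\Phi\big((1+\epsilon)k,(1-\epsilon)\lambda\big)-O(1),\\ R^*(k)&\le\Phi\big((1-\epsilon)k,(1+\epsilon)\lambda\big)+O\big(n\lambda_n^2+\ln^4m\big).\end{aligned}$$

**Remark 1.** The term $n\lambda_n^2$ is $\Theta(m^2/n)$ for $\beta<1$ and $\Theta(m^2n^{1-2\beta})$ for $\beta>1$. It is therefore bounded when $\gamma\ge2$. For fixed $\delta>0$, it is also $o(R^*+1)$ in the following two cases.

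- If $M\le(1-\delta)n$, taking $w=0$ gives $R^*\ge\Omega(n\lambda_n)-O(1)$.
- If $\gamma>1$ and $M\le(2-\delta)n$, then $\Omega(n)$ files have at most one copy. A constant vector $w$ gives $R^*\ge\Omega((n\lambda_n)^2/m)-O(1)$.

Both theorems use the following policy.

*1) Placement phase.* A few very popular files are left to the server. For every other file $i$, an *item* $(i,r)$ stands for its $r$-th request and has weight roughly $\mathbb P(D_i\ge r)$. We solve (1) for these items and group the caches into classes of nearly equal size. The number of copies of each item in each class is drawn from the solution. The copies are then scattered uniformly over the memory slots of the class.

*2) Delivery phase.* Requests for files not left to the server are assigned by a maximum matching. The server supplies the rest.

### C. Comparing storage profiles

Write $k'\succeq k$ if $\sum_{j\ge t}k'_j\ge\sum_{j\ge t}k_j$ for every $t$. For equal totals, this says that $k'$ is more even than $k$ in the sense of majorization.

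**Corollary 1.** *Under Assumption 1, the following hold uniformly over profiles.*

*(a) In a diffuse sequence, $k'\succeq k$ implies $R^*(k')\le R^*(k)+o(m)$. In particular, dividing a memory budget as equally as possible is optimal up to $o(m)$.*

*(b) In the setting of Theorem 2, fix $\epsilon>0$ and $0<\rho'<\rho$. If $k'\succeq(1+\epsilon)k$, the optimal rate of $k'$ at load $\rho'$ exceeds that of $k$ at load $\rho$ by at most $O(n\lambda_n^2+\ln^4m)$.*

*(c) Let $n=\Theta(m^\gamma)$ with $\gamma>1$, and let $\beta<1$ and $\beta'>\beta$. The optimal rate of a profile under Zipf parameter $\beta'$ exceeds its optimal rate under $\beta$ by at most $o(m)$.*

Part (c) is a precise form of the tolerance principle suggested in [1]. To first order, a profile that meets a target rate still meets it when popularity becomes more skewed.

### D. Rich and poor caches

**Corollary 2.** *Fix $\alpha\in(0,1)$. In a diffuse sequence, suppose that $(1-\alpha)m$ rich caches all have size $\omega(n/m)$, and let $k^{\rm poor}$ be the profile of the other caches. Then*
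$$R^*(k)=\big(\Phi(k^{\rm poor},\lambda)-(1-\alpha)m\big)^++o(m).$$
*Suppose also that popularity is uniform, $n=\omega(m)$, and the poor caches are equal with total memory $(d+o(1))n$. Then*
$$\frac{R^*(k)}m\to\Big(\max_{0\le w\le1}\{\rho\, g_d(w)-\alpha\phi(w)\}-1+\alpha\Big)^+,$$
*where $g_d(w)=w^d$ for integer $d$, and $g_d(w)$ is linear in $d$ between consecutive integers.*

For $d\le1$ the limit is $(\rho-1+\alpha e^{-\rho d/\alpha})^+$.

The next result treats the example that closes Section III of [1].

**Theorem 3.** *Under Assumption 1, let popularity be Zipf with $1<\beta<2$, and let $n=\lfloor cm\rfloor$ with $c>1$. Fix $0<\delta<\min\{\beta-1,2-\beta\}$ and $1<a<2-1/c$. Suppose that $m_1=\lfloor m^{2-\beta+\delta}\rfloor$ rich caches have a common size, the others have size one, and $M=(a+o(1))n$. Then*
$$R^*(k)=(1+o(1))\frac{\Lambda_0^2}{2}\,m^{2-\beta-\delta},\qquad \Lambda_0=\frac{\rho\big[(1+(a-1)c)^{1-\beta}-c^{1-\beta}\big]}{(\beta-1)\zeta(\beta)}.$$

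Theorem 4 of [1] asserts an $O(1)$ rate for these systems, so it cannot hold as stated. Case 3 of its proof charges one copy for each unpopular file, whereas the policy stores $\lceil1+1/\delta\rceil$ copies. With the memory above, many files have only one copy, and their requests collide at the rich caches.

**Remark 2 (Linear catalogs).** The term $\sum_i\lambda_i^2$ cannot be removed from Theorem 1. Take $n=m$, uniform popularity and $k_j=1$. Then $\Phi=(\rho-1+e^{-\rho})m$. Storing each file once gives the smaller rate $(1-e^{-\rho}-\rho e^{-\rho}+o(1))m$.

Among whole-file placements, heterogeneity can even help. Let $m/2$ files have $Np_i=3x$ and let $3m/2$ files have $Np_i=x$, where $x=\rho/3$ is small.

- If half the caches have size 1 and half have size 3, every cache can be given load $3x$. The rate is then at most $\frac92x^2m$.
- Suppose that all caches have size 2 and $u$ files are not stored. All but $2u$ caches hold two files stored nowhere else. Their loads are $\ell x$ with $\ell\in\{2,4,6\}$ and $\sum\ell\ge3m-15u$. Since $\ell^2\ge6\ell-8$, we have $\sum\ell^2\ge10m-90u$. Two requests at such a cache force a transmission. The rate is thus at least $(1-O(x)-o(1))(ux+(5m-45u)x^2)$, which is at least $(5-O(x)-o(1))x^2m$.

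## IV. Proofs

### A. Proof of Theorem 1: Lower Bound

We begin with properties of the program.

**Lemma 1.**

*(a) $\Phi$ is nonnegative. It is convex, symmetric and nonincreasing in $k$, and nondecreasing and 1-Lipschitz in each weight. Also, $\Phi((1-\epsilon)k,a)\le\Phi(k,a)+\epsilon\sum_va_v$.*

*(b) If $a'$ majorizes $a$, then $\Phi(k,a')\le\Phi(k,a)$.*

*(c) Let $0<\delta<1$, and let $a'$ be a list whose length and sum are both at most $\delta m/2$. Then the concatenated list satisfies $\Phi(k+\delta\mathbf 1,(a,a'))\le\Phi(k,a/(1-\delta))$.*

*(d) $\Phi$ is unchanged if $w$ is required to be constant on caches of equal size.*

*Proof.* (a) Taking $w=0$ gives nonnegativity. Mixing two fractional placements gives convexity. The last claim follows from convexity and $\Phi(0,a)=\sum_va_v$. The others are immediate.

(b) Write $a_v=\sum_uB_{vu}a'_u$ with $B$ doubly stochastic. Given a placement $(A_v)$ for $a$, let entry $u$ of $a'$ use $A_v$ with probability $B_{vu}$. The memory used and the objective are unchanged.

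(c) Put each new entry on a uniformly random pair of caches. This uses at most $\delta$ units of each cache. It adds at most $\frac\delta2\sum_jw_j^2\le\delta\sum_j\phi(w_j)$ to the objective. Factoring out $1-\delta$ gives the claim.

(d) Apply a uniformly random size-preserving permutation of the caches to a placement. This keeps it feasible and preserves its objective at vectors that are constant on size classes. For the permuted placement, averaging $w$ within classes cannot decrease $\mathbb Ew^{A_v}$, by Maclaurin's inequality. It cannot increase $\sum_j\phi(w_j)$, by convexity. ∎

Identify a request with the set of caches that may serve it. For a multiset $X$ of requests, let $U(X)$ be the number left unmatched by a maximum matching. Let $B(X)$ be the set of *blocked* caches, meaning those used by every maximum matching.

The function $U$ is the nullity of a transversal matroid, so it is supermodular with increments in $\{0,1\}$. Adding a request $A$ increases $U$ exactly when $A\subseteq B(X)$. Hence
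$$U(X+Y)\ge U(X)+\#\{A\in Y:A\subseteq B(X)\}.\tag{2}$$

For an intensity $\mu$ on subsets of $[m]$, let $X_\mu$ contain independent $\mathrm{Poi}(\mu(A))$ numbers of copies of the sets $A$. Put $F(\mu)=\mathbb EU(X_\mu)$. Differentiating the Poisson probabilities gives
$$\partial_AF(\mu)=\mathbb P(A\subseteq B(X_\mu)).$$

**Lemma 2.** *$F$ is convex. For every $w\in[0,1]^m$,*
$$F(\mu)\ge\sum_A\mu(A)w^A-\sum_j\phi(w_j).\tag{3}$$
*Moreover,*
$$F(\mu)\le\mu\cdot\nabla F(\mu)-\sum_j\phi\big(\mathbb P(j\in B(X_\mu))\big).\tag{4}$$

*Proof.* The Hessian of $F$ is the expectation of
$$H_{AA'}=U(X+A+A')-U(X+A)-U(X+A')+U(X).$$
Adjoin two new requests of every kind to $X$, and contract $X$ in the resulting transversal matroid. Then $H_{AA'}=1$ if distinct new requests of kinds $A$ and $A'$ are parallel non-loops, and $H_{AA'}=0$ otherwise.

Parallelism is transitive, and the two requests of a kind are interchangeable. So $H_{AA'}=1$ implies $H_{AA}=1$, and $H$ is block diagonal with all-one blocks and a zero block. It is therefore positive semidefinite.

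For $w\in[0,1)^m$, let $\sigma$ give intensity $\sigma_j=-\ln(1-w_j)$ to each singleton $\{j\}$ and zero to other sets. Under $\sigma$, the caches are blocked independently with probabilities $w_j$. Thus
$$\partial_AF(\sigma)=w^A,\qquad F(\sigma)=\sum_j(\sigma_j-w_j)=\sum_j\sigma_jw_j-\sum_j\phi(w_j).$$
The tangent inequality at $\sigma$, evaluated at $\mu$, is (3). Continuity covers $w_j=1$.

Now choose $w_j=\mathbb P(j\in B(X_\mu))$, which is less than one. The tangent inequality at $\mu$, evaluated at $\sigma$, is (4). ∎

The server's rate counts files rather than unmatched requests. The next proposition bridges this difference.

**Proposition 1.** *Let $0<\epsilon<1$ and $\tau\ge0$. Put $a_i=(1-\epsilon)Np_i$ and $a_i(t)=a_i/(1+ta_i)$. Then*
$$R^*(k)\ge\Phi(k,a(\tau))-Ne^{-2\tau}-\frac1{4\epsilon}.$$

*Proof.* Fix a placement and a bit position. Let $A_i$ be the set of caches holding that bit of File $i$. Let $R_A(D)$ be the least number of files whose removal leaves a batch that can be fully matched using the sets $A_i$. The server must send this bit for at least $R_A(D)$ files.

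When the bit position is uniformly random, the sets $A_i$ form a fractional placement for $k$. Put $f(t)=F(\sum_ia_i(t)\delta_{A_i})$. By (3), it suffices to prove, for fixed sets $A_i$, that
$$\mathbb ER_A(D)\ge f(\tau)-Ne^{-2\tau}-1/(4\epsilon).\tag{5}$$

Let the counts $D_i$ temporarily be independent Poisson variables with means $a_i(t)$. Given the other counts, $x$ requests for File $i$ raise $U$ by $(x-s_i)^+$, for some integer $s_i\ge0$. By supermodularity, removing a set of files lowers $U$ by at most the sum of their values $(D_i-s_i)^+$. Applying this to an optimal set gives
$$U\le R_A+\sum_i(D_i-s_i-1)^+.$$
Since $s_i$ is independent of $D_i$,
$$\mathbb E(D_i-s_i-1)^+\le\mathbb E\Big[\binom{D_i}2\mathbf 1\{D_i-2\ge s_i\}\Big]=\frac{a_i(t)^2}2\,\mathbb P(D_i\ge s_i).$$
The last probability is $\partial_{A_i}F$, and $a_i'(t)=-a_i(t)^2$. So these bounds sum to $-f'(t)/2$.

Let $\bar R$ be the Poisson mean of $R_A$ at $t=0$. Since $R_A$ is nondecreasing, we obtain $f+f'/2\le\bar R$ for all $t\ge0$. Integrating and using $f(0)\le N$ gives $f(\tau)\le\bar R+Ne^{-2\tau}$.

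Finally, one request changes $R_A$ by at most one. With $Z\sim\mathrm{Poi}((1-\epsilon)N)$, the mean $\bar R$ exceeds the mean for the true batch by at most
$$\mathbb E(Z-N)^+\le\frac{\operatorname{Var}Z}{4\epsilon N}\le\frac1{4\epsilon}.$$
This proves (5). ∎

*Proof of Theorem 1, lower bound.* We may assume $\epsilon<1/2$. Apply Proposition 1 with parameter $\delta=\epsilon/2$ and $\tau=\ln(1/\delta)$. The function $x/(1+\tau x)$ is increasing and is at least $x-\tau x^2$. Hence $a_i(\tau)\ge(1-\delta)\lambda_i-\tau\lambda_i^2$. Lemma 1(a) now gives the bound. ∎

### B. Proof of Theorem 1: Upper Bound

In this subsection $L=\ln(2mn)$, and implied constants depend only on $\epsilon$. We use three lemmas.

**Lemma 3.** *Let $X_\mu$ be a vector of independent Poisson variables with mean vector $\mu$. Let $f$ have all coordinate increments in $[0,1]$. For $\theta,u>0$, each of the events*
$$f(X_\mu)>\mathbb Ef(X_{e^\theta\mu})+u/\theta,\qquad f(X_\mu)<\mathbb Ef(X_{e^{-\theta}\mu})-u/\theta$$
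*has probability at most $e^{-u}$.*

*Proof.* In one dimension, tilt $\mathrm{Poi}(\mu)$ by $e^{tf}$, where $0\le t\le\theta$. The likelihood ratio of the tilted law to $\mathrm{Poi}(e^\theta\mu)$ is proportional to $e^{tf(x)-\theta x}$, which is nonincreasing. So the tilted mean of $f$ is at most $\mathbb Ef(X_{e^\theta\mu})$. Integrating over $t$ gives
$$\ln\mathbb Ee^{\theta f(X_\mu)}\le\theta\,\mathbb Ef(X_{e^\theta\mu}).$$
In higher dimensions, apply this to one coordinate at a time. Partial expectations preserve the condition on increments. Markov's inequality then gives the first bound. Tilting by $e^{-tf}$ gives the second in the same way. ∎

Now consider $T\ge1$ disjoint classes of caches, of cardinalities $m_1,\dots,m_T$. A *type* is a vector $d\in\mathbb Z_{\ge0}^T$, and $w^d=\prod_tw_t^{d_t}$.

Let $P(w)=\sum_dc_dw^d$ be a polynomial with nonnegative coefficients. It defines an intensity $\mu_P$ as follows. Requests of type $d$ arrive with mean $c_d$, and each picks $d_t$ caches of class $t$ independently and uniformly, with replacement. Put
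$$\psi(w)=\sum_tm_t\phi(w_t),\qquad\Gamma(P)=\max_{w\in[0,1]^T}\{P(w)-\psi(w)\}\ge0.$$

**Lemma 4.** *Suppose that all caches within a class have the same number of slots. Take finitely many requests $v$, of types $d(v)$. Independently for each class $t$, send their $\sum_vd_t(v)$ copies to distinct, uniformly random slots of that class, assuming there are enough slots. A request may use the caches holding its copies. Then $\mathbb EU\le F(\mu_P)$, where $P(w)=\sum_vw^{d(v)}$.*

*Proof.* We first compare with sampling slots with replacement, in the spirit of [18]. Sampling with replacement partitions the copies into blocks that share a slot. Given this partition, the blocks occupy distinct, uniformly random slots. It is therefore enough to show that splitting a block into two cannot decrease the expected matching number.

Condition on the positions of all other blocks and on the unordered pair of slots occupied by the two parts. The unsplit arrangement is obtained by moving the second part to the slot of the first. Nothing changes if both slots belong to one cache, so suppose that they belong to caches $a\ne b$.

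Let $\partial J$ denote the requests adjacent to a set $J$ of caches. For a set $S$ of requests, put
$$h(S)=\min_{J\subseteq[m]\setminus\{a,b\}}\big(m-2-|J|+|\partial J\cup S|\big).$$
If $a$ and $b$ have neighborhoods $S_a$ and $S_b$, the deficiency form of Hall's theorem gives the matching number as
$$\min\{h(\emptyset)+2,\ h(S_a)+1,\ h(S_b)+1,\ h(S_a\cup S_b)\}.$$
The minimizers for $h(\emptyset)$ are closed under union, by submodularity. If $J^*$ is the largest one, then $h(S)=h(\emptyset)$ exactly when $S\subseteq\partial J^*$.

The union $S_a\cup S_b$ is the same in the two split and the two unsplit arrangements. If $h(S_a\cup S_b)\le h(\emptyset)+1$, all four matching numbers agree. Otherwise the matching number is
$$h(\emptyset)+\mathbf 1\{S_a\not\subseteq\partial J^*\}+\mathbf 1\{S_b\not\subseteq\partial J^*\}.$$
Each indicator is a nondecreasing submodular function. Its sum over the two split arrangements is thus at least its sum over the two unsplit ones. This proves the comparison.

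With replacement, the requests are independent random sets. Replace them, one at a time, by $\mathrm{Poi}(1)$ independent sets of the same law. By (2), no replacement decreases $\mathbb EU$. The final process is $X_{\mu_P}$. ∎

We also need a regularity property of $\phi$. For every $\epsilon>0$ there is $\kappa>0$ such that, for $w\in[0,1]$ and $x\ge0$,
$$\phi\big(\min\{1,(1+\kappa)w+x\}\big)\le(1+\epsilon)\phi(w)+O(x^2).\tag{6}$$
To see this, note that $\phi(w)/w^2$ extends to a positive continuous function on $[0,1]$. We may therefore choose $\kappa$ with $\phi(\min\{1,(1+2\kappa)w\})\le(1+\epsilon)\phi(w)$ for all $w$. This covers $x\le\kappa w$. When $x>\kappa w$, use $\phi(z)\le z^2$.

The next lemma shows that (3) is nearly tight for $\mu_P$, whatever the degree of $P$.

**Lemma 5.** *If $P(\mathbf 1)\le m$, then $F(\mu_P)\le\Gamma((1+\epsilon)P)+O(T^2L^2)$.*

*Proof.* It suffices to obtain the factor $1+O(\epsilon)$, with an absolute constant, for $\epsilon\le1/10$. We may assume $F(\mu_P)\ge1$.

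For $y\in[0,\infty)^T$, let $F(s,y)$ be the value of $F$ at the intensity $s\mu_P$ plus singleton requests of intensity $y_t$ at each cache of class $t$. Let $W_t$ be the blocked fraction of class $t$. Then
$$\partial_sF=\mathbb EP(W),\qquad\partial_{y_t}F=m_t\,\mathbb EW_t.$$

*Step 1: choosing a nearby intensity.* Write $\|y\|^2=\sum_tm_ty_t^2$, and define
$$G(s)=\max_{y\ge0}\Big\{F(s,y)-\frac{\|y\|^2}{2\epsilon}\Big\}.$$
This function is convex and nondecreasing. On $[1,e^\epsilon]$ it satisfies $1\le F(\mu_P)\le G(s)\le2m$.

Put $\eta=\epsilon/\lceil\log_2(4m)\rceil$. The function $G$ cannot double at every step of the sequence $1,e^\eta,e^{2\eta},\dots,e^\epsilon$. So some $s\in[1,e^{\epsilon-\eta}]$ has $G(e^\eta s)\le2G(s)$. Fix this $s$, and write $G=G(s)$ and $Q=G/\eta$. By convexity,
$$G(e^\theta s)\le G+\theta Q\qquad(0\le\theta\le\eta).\tag{7}$$

Let $y$ attain the maximum at $s$. Let $\nu$ be the corresponding intensity, and put $X=X_\nu$ and $w=\mathbb EW$. The first-order conditions give $y=\epsilon w$, including at coordinates where $y_t=0$. Comparing derivatives at $\theta=0$ in (7), with $y$ held fixed, gives $s\,\mathbb EP(W)\le Q$.

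By symmetry, each cache of class $t$ is blocked with probability $w_t$. So (4) and $\|w\|^2\le2\psi(w)$ yield
$$G\le F(\nu)\le s\,\mathbb EP(W)-(1-2\epsilon)\psi(w).\tag{8}$$
In particular, $\|w\|^2\le3Q$ and $\nu\cdot\nabla F(\nu)=s\,\mathbb EP(W)+\epsilon\|w\|^2\le2Q$.

*Step 2: bounding $W$ from above.* Let $0<\theta\le\min\{\eta,\ln(1+\kappa)\}$. Put
$$u=\ln((T+1)m),\qquad Z=4\theta Q+2u/\theta,\qquad h_t=\sqrt{2\epsilon Z/m_t}.$$
By Lemma 3 and convexity, except with probability $e^{-u}$,
$$U(X)\ge F(e^{-\theta}\nu)-u/\theta\ge F(\nu)-2\theta Q-u/\theta.\tag{9}$$

Let $Y_t$ be an independent process of singleton requests, with intensity $h_t$ at each cache of class $t$. Put $g_t(X)=\mathbb E[U(X+Y_t)\mid X]$. By (2),
$$g_t(X)\ge U(X)+m_th_tW_t.\tag{10}$$
Apply Lemma 3 to $g_t$, and then use the definition of $G$ and (7). With $e_t$ the $t$-th unit vector, we get, except with probability $e^{-u}$,
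$$\begin{aligned}g_t(X)&\le F(e^\theta s,\,e^\theta y+h_te_t)+u/\theta\\&\le G+\theta Q+\frac{\|e^\theta y+h_te_t\|^2}{2\epsilon}+u/\theta\\&\le F(\nu)+2\theta Q+e^\theta m_th_tw_t+\frac{m_th_t^2}{2\epsilon}+u/\theta.\end{aligned}\tag{11}$$
The last line uses $G+\|y\|^2/(2\epsilon)=F(\nu)$ and $(e^{2\theta}-1)\epsilon\|w\|^2/2\le\theta Q$.

Combine (9)–(11). With probability at least $1-1/m$, all $t$ satisfy
$$W_t\le\hat w_t:=\min\Big\{1,\ e^\theta w_t+\sqrt{2Z/(\epsilon m_t)}\Big\}.$$

*Step 3: conclusion.* Since $P\le m$, we have $\mathbb EP(W)\le P(\hat w)+1$. By (6), $\psi(\hat w)\le(1+\epsilon)\psi(w)+O(TZ)$. With $c=(1-2\epsilon)/(1+\epsilon)$, inequality (8) becomes
$$G\le e^\epsilon P(\hat w)-c\,\psi(\hat w)+O(TZ)\le c\,\Gamma(e^\epsilon P/c)+O(T\theta G/\eta+Tu/\theta).$$
Choose $\theta$ to be a sufficiently small constant multiple of $\eta/T$. The first error term is then at most $\epsilon G$, and the second is $O(T^2L^2)$. Since $c\le1-\epsilon$, we obtain
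$$F(\mu_P)\le G\le\Gamma(e^\epsilon P/c)+O(T^2L^2).\qquad∎$$

**Proposition 2.** *Let $0<\epsilon<1/2$, and let $H$ be any set of files. For $i\notin H$ and $1\le r\le N$, put*
$$q_{i,r}=\mathbb P\big(\mathrm{Poi}((1+\epsilon)Np_i)\ge r\big).$$
*Some whole-file placement, with a maximum matching of the requests outside $H$, has expected rate at most*
$$|H|+\Phi\big((1-\epsilon)k,(1+\epsilon)q\big)+O(L^4).$$

*Proof.* We prove the bound with $\Phi_0=\Phi((1+\epsilon)^{-3}k,(1+\epsilon)^3q)$ as the middle term. Replacing $\epsilon$ by $\epsilon/7$ then gives the statement, by monotonicity. Let $(A_v)$ attain $\Phi_0$, where $v$ ranges over the items $(i,r)$.

*Step 1: classes.* Divide the caches into $O(L)$ classes, within each of which the sizes differ by a factor of at most $1+\epsilon$. Give each cache of class $t$ exactly $\underline k_t$ slots, where $\underline k_t$ is the smallest size in the class.

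Discard the classes with fewer than $C_1L^2$ caches, where $C_1$ is a large constant. This discards $O(L^3)$ caches. If no class remains, then $m=O(L^3)$ and the claim is trivial. Otherwise let $T$ classes remain.

Put $d_t(v)=|A_v\cap\text{class }t|$ and $P_0(w)=\sum_vq_v\mathbb Ew^{d(v)}$. Setting $w_j=1$ on the discarded caches in (1), and using the memory constraints, gives
$$\Gamma((1+\epsilon)^3P_0)\le\Phi_0+O(L^3),\qquad\sum_v\mathbb Ed_t(v)\le\frac{m_t\underline k_t}{(1+\epsilon)^2}.\tag{12}$$

*Step 2: types.* Let $d_0=\lceil\ln m/\ln(1+\kappa)\rceil$, and consider the grid
$$\mathcal G=\{(1+\kappa)^{-l}:0\le l\le d_0\}^T.$$
Then $\ln|\mathcal G|=O(L^2)$. By (6), every $w\in[0,1]^T$ can be rounded up to some $w'\in\mathcal G$ with
$$\psi(w')\le(1+\epsilon)\psi(w)+O(1).\tag{13}$$

Replace each $d_t(v)$ by $\min\{d_t(v),d_0\}$. At a grid point, each monomial is either unchanged or has new value at most $1/m$. Since $\sum_vq_v\le2m$, the truncated polynomial exceeds $P_0$ by at most 2 on $\mathcal G$.

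Draw the truncated types independently. A sum $S$ of independent variables in $[0,b]$ exceeds $(1+\epsilon)\mathbb ES+O(bu)$ with probability at most $e^{-u}$, by Bernstein's inequality. For $C_1$ large enough, a union bound gives an outcome with
$$\sum_vd_t(v)\le m_t\underline k_t\quad\text{for all }t,$$
$$P_1(w):=\sum_vq_vw^{d(v)}\le(1+\epsilon)P_0(w)+O(L^2)\quad\text{for all }w\in\mathcal G.$$
Fix these types.

*Step 3: placement.* Send the $d_t(v)$ copies of all items to distinct, uniformly random slots of class $t$. A slot that receives a copy of $(i,r)$ stores File $i$.

For the analysis, restrict the $r$-th request for File $i$ to the copies of item $(i,r)$. This can only shrink the maximum matching. Put
$$P_D(w)=\sum_{i\notin H}\ \sum_{r\le\min\{D_i,N\}}w^{d(i,r)}.$$
Given $D$, Lemmas 4 and 5 bound the expected rate by
$$|H|+\Gamma((1+\epsilon)P_D)+O(L^4).\tag{14}$$

*Step 4: averaging over the batch.* For fixed $w$, the function $D\mapsto P_D(w)$ has increments in $[0,1]$. An increasing event is at most twice as likely for a batch of size $N$ as for a batch of size $\mathrm{Poi}(N)$, because $\mathbb P(\mathrm{Poi}(N)\ge N)\ge1/2$ [19].

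Apply Lemma 3 with $e^\theta=1+\epsilon$ and $u=\ln(2m|\mathcal G|)$. With probability at least $1-1/m$, we have $P_D\le P_1+O(L^2)$ throughout $\mathcal G$. On this event, (13) gives
$$\begin{aligned}\Gamma((1+\epsilon)P_D)&\le\max_{w\in\mathcal G}\Big\{(1+\epsilon)^2P_0(w)-\frac{\psi(w)}{1+\epsilon}\Big\}+O(L^2)\\&\le\Gamma((1+\epsilon)^3P_0)+O(L^2).\end{aligned}$$
Off the event, the left side is at most $2m$. Combining this with (12) and (14) bounds the rate averaged over the random placement. Some placement does at least as well. ∎

*Proof of Theorem 1, upper bound.* Apply Proposition 2 with a small parameter $\delta$ and $H=\{i:mp_i>1\}$. Then $|H|\le\rho^{-2}\sum_i\lambda_i^2$. For $i\notin H$,
$$q_{i,1}\le(1+\delta)\lambda_i,\qquad\sum_{r\ge2}q_{i,r}\le\tfrac12(1+\delta)^2\lambda_i^2.$$
Lemma 1(a) gives
$$\Phi((1-\delta)k,(1+\delta)q)\le\Phi(k,\lambda)+4\delta m+2\sum_i\lambda_i^2.$$
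Take $\delta=\min\{\epsilon,1\}/4$. ∎

### C. Proof of Theorem 2

Put $\delta=\epsilon/10$. Fix a sufficiently small $c>0$. Call File $i$ *hot* if $Np_i>m^{-c}$, and *cold* otherwise. For large $m$, File $n$ is cold, and every cold file has $\lambda_i=Np_i$.

The number $h$ of hot files is $O(m^{1-c'})$ for some $c'>0$:

- If $\beta>1$, then $h\le m^{(1+c)/\beta}$.
- If $\beta=0$, then $h=0$.
- If $0<\beta<1$, then $Np_i=\Theta((m/n)(n/i)^\beta)$. Hence $h=O(m^{1-(\gamma-1)(1/\beta-1)+c/\beta})$.

For $\beta<1$ we also have
$$\sum_{i\text{ hot}}Np_i=O\big(m(h/n)^{1-\beta}\big)=o(m).\tag{15}$$

*Lower bound.* Apply Proposition 1 with parameter $\delta$ and $\tau=\ln m$. Cold files have $a_i(\tau)\ge(1-2\delta)\lambda_i$. Delete the hot files, and then restore them with Lemma 1(c):
$$R^*(k)+O(1)\ge\Phi\big(k,(1-2\delta)\lambda_{\rm cold}\big)\ge\Phi\big(k+\delta\mathbf 1,(1-3\delta)\lambda\big).$$
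Since every $k_j\ge1$, this proves the lower bound.

*Upper bound.* Apply Proposition 2 with parameter $\delta$, taking $H$ to be the first $\lceil\ln m\rceil$ files. Put $a_i=(1+\delta)Np_i$, so that $q_{i,r}\le a_i^r/r!$.

The sum of $a_i$ over the hot files outside $H$ is $o(m)$. For $\beta<1$ this follows from (15). For $\beta>1$ it follows from the convergence of $\sum_i i^{-\beta}$.

Let $r_0=\lceil1/c\rceil+1$ and $K=\lceil r_0/\delta\rceil$. Take a placement $(A_i)$ attaining $\Phi((1-\epsilon)k,(1+\epsilon)\lambda)$. We place the items in four groups.

1. A cold item $(i,1)$ uses $A_i$. Its weight is at most $(1+\delta)\lambda_i$.

2. A cold item $(i,r)$ with $2\le r\le r_0$ and $i\le n/K$ uses $A_l$, where $l$ is uniform in $\{K(i-1)+1,\dots,Ki\}$. This multiplies the memory used by at most $1+r_0/K\le1+\delta$. File $l$ is cold and $a_i\le K^\beta a_l$. So the weight added to $A_l$ is $O(a_i^2)=O(m^{-c}\lambda_l)$.

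3. There are $o(m)$ hot items with $r\le6a_i+\log_2m$, each of weight at most one. They are added using Lemma 1(c).

4. All other items use the empty set.

We bound the total weight of the last group. Its hot items have $q_{i,r}\le(ea_i/r)^r\le2^{-r}$, and they contribute $O(h/m)$. Its cold items with $r>r_0$ contribute $O(m\cdot m^{-cr_0})=O(1)$. Its remaining items have $r\ge2$ and $i>n/K$, and they contribute $O(n\lambda_n^2)$.

The memory used is at most $(1+\delta)(1-\epsilon)k+\delta\mathbf 1\le(1-\delta)k$. Proposition 2 scales the weights by $1+\delta$, and Lemma 1(c) scales them by $1/(1-\delta)$. After both scalings, the weight on each $A_l$ is still at most $(1+\epsilon)\lambda_l$. Therefore
$$\Phi((1-\delta)k,(1+\delta)q)\le\Phi((1-\epsilon)k,(1+\epsilon)\lambda)+O(1+n\lambda_n^2),$$
and Proposition 2 completes the proof. ∎

### D. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* If $k'\succeq k$, then $k'$ is coordinatewise at least some convex combination of permutations of $k$ [20, Ch. 5]. By Lemma 1(a), $\Phi(k',a)\le\Phi(k,a)$ for every $a$.

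Part (a) now follows from Theorem 1. Part (b) follows from Theorem 2 with a sufficiently small parameter, since $\lambda$ is proportional to $\rho$.

For (c), let $p'$ and $\lambda'$ correspond to $\beta'$. The ratio $p'_i/p_i$ decreases in $i$, so $p'$ majorizes $p$. By Lemma 1 and (15),
$$\Phi(k,\lambda')\le\Phi(k,Np')\le\Phi(k,Np)\le\Phi(k,\lambda)+o(m).$$
Both sequences are diffuse, so Theorem 1 applies. ∎

*Proof of Corollary 2.* Setting $w_j=1$ on the rich caches gives $\Phi(k,\lambda)\ge\Phi(k^{\rm poor},\lambda)-(1-\alpha)m$. We also have $\Phi\ge0$.

Conversely, take an optimal placement on the poor caches, and add $J$ distinct, uniformly random rich caches to each file. This is feasible if $J\to\infty$ slowly enough. Let $z$ be the mean of $w$ over the rich caches. The added copies multiply each file's term by at most $z^J$, and the rich caches subtract at least $(1-\alpha)m\phi(z)$.

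If $z\le1-J^{-1/2}$, the objective is at most $me^{-\sqrt J}$. Otherwise it is at most $\Phi(k^{\rm poor},\lambda)-(1-\alpha)m+o(m)$. Theorem 1 now gives the first formula.

For the second, Lemma 1(d) reduces $w$ to a scalar. The sequence $l\mapsto w^l$ is convex and nonincreasing. So, for all $w$ at once, it is best to fill the memory with copy numbers that take two consecutive values. This gives $g_d$, which is 1-Lipschitz in $d$. ∎

### E. Proof of Theorem 3

Put $\sigma=2c-ac-1$, which lies in $(0,c-1)$, and put $\Lambda=\Lambda_0m^{2-\beta}$. The last $\lfloor\sigma m\rfloor$ files have total weight $(1+o(1))\Lambda$. We must show that $R^*(k)\sim\Lambda^2/(2m_1)$.

The error in Theorem 2 is $O(m^{3-2\beta}+\ln^4m)=o(\Lambda^2/m_1)$. It remains to evaluate the two programs for small fixed $\epsilon$.

*Lower bound.* For a set $A$ of caches, let
$$x(A)=\big(2-2|A\cap\text{poor}|-|A\cap\text{rich}|\big)^+.$$
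Every fractional placement for $(1+\epsilon)k$ satisfies
$$\sum_i\mathbb Ex(A_i)\ge2n-(1+\epsilon)(M+m)\ge s$$
for an integer $s=(\sigma-O(\epsilon))m$.

Take $w=0$ on the poor caches and $w=z:=\Lambda/m_1=o(1)$ on the rich ones. With $\lambda_*=\lambda_{n-s+1}$, we claim that
$$\lambda_iw^A\ge z\big[\lambda_*x(A)-(\lambda_*-\lambda_i)^+\big].$$
If $x(A)=0$, the right side is nonpositive. If $x(A)=1$, then $A$ is a single rich cache and $w^A=z$. If $x(A)=2$, then $A$ is empty, and $\lambda_i\ge2z\lambda_*$ because $\lambda_*=O(\lambda_n)$.

Summing the claim gives $\sum_i\lambda_i\mathbb Ew^{A_i}\ge z\sum_{i>n-s}\lambda_i$. Since $\phi(z)\sim z^2/2$,
$$\Phi((1+\epsilon)k,(1-\epsilon)\lambda)\ge(1-O(\epsilon))\frac{\Lambda^2}{2m_1}.$$

*Upper bound.* Handle the first $\lfloor\epsilon m/4\rfloor$ files by Lemma 1(c). This leaves memory at least $(1-2\epsilon)k$ and weights $(1+O(\epsilon))\lambda$. The remaining files have total weight $\Lambda'=O_\epsilon(m^{2-\beta})=o(m_1)$. Place them as follows.

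- Each of the next $\lfloor(1-3\epsilon)m\rfloor$ files uses one random poor cache.
- Each of the last $\lceil(\sigma+C\epsilon)m\rceil$ files uses one random rich cache.
- Each other file uses a random pair of rich caches.

The rich memory used is at most $(ac-1+6\epsilon-C\epsilon)m+O(1)$. The placement is therefore feasible for a large constant $C$ and small $\epsilon$.

Let $x$ and $z$ be the root mean squares of $w$ over the poor and the rich caches. The objective is at most
$$\Lambda'x-\frac{m-m_1}2x^2+(1+O(\epsilon))\Lambda z-\Big(\frac{m_1}2-\Lambda'\Big)z^2.$$
Its maximum is at most $O_\epsilon(m^{3-2\beta})+(1+O(\epsilon))\Lambda^2/(2m_1)$. Letting $m\to\infty$ and then $\epsilon\to0$ proves the theorem. ∎
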